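# Oscillation of relaxed inertial algorithms for the split equality feasibility problem in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many times the iterates of a relaxed algorithm for the split equality feasibility problem can move by a given distance when the dimension is fixed. For the relaxed inertial algorithm of Li, Kao and Che there is no uniform bound, even for one convex constraint on $\mathbb R^3$ coupled with one scalar equation. Some run with zero inertia has infinite $p$-variation for every $p$, and without the safeguard on the inertia, every constant inertia in $(1/3,1)$ admits a cycle. In contrast, we prove that the squared 2-variation of any subgradient sequence of a convex function on $\mathbb R^n$ is at most a constant $K_n$ times the sum of its squared diameter and its squared steps. Consequently, a variant that treats only the most violated constraint has finite 2-variation on every consistent finite-dimensional problem. This holds under the safeguard, and also for constant inertia up to $1/3+\eta_n$ with $\eta_n>0$. The exponent 2 is optimal, and $K_n$ must grow with $n$.

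**Keywords:** Split equality feasibility problem, relaxed inertial algorithm, subgradient method, $p$-variation, self-contracted sequence.

**2020 MSC:** 47J25, 65K05, 90C25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. Given closed convex sets $C\subset H_1$, $Q\subset H_2$ and bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$, the split equality feasibility problem (SEFP) of Moudafi [15] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

Byrne and Moudafi [5] solved it by the iteration

$$\begin{cases}x^{k+1}=P_C(x^k-\gamma_kA^*(Ax^k-By^k)),\\ y^{k+1}=P_Q(y^k+\gamma_kB^*(Ax^k-By^k)).\end{cases}\tag{1.2}$$

When $C$ and $Q$ are sublevel sets of convex functions, it is cheaper to project onto subgradient halfspaces. Yang [18] did so for the split feasibility problem, and Dang et al. [6] added inertia. Li, Kao and Che [12] brought both devices to (1.1), together with a self-adaptive stepsize. They proved weak convergence under a safeguard that makes the inertial terms summable.

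In finite dimensions these methods converge in norm. No rate holds uniformly over all problems, as two lines meeting at a small angle show. One can still hope for a uniform bound on the number $\mathcal N(r)$ of disjoint time intervals over which the iterate moves by at least $r$.

For (1.2) with a small constant stepsize such a bound is known. The iterates are self-contracted [3], and self-contracted curves in $\mathbb R^n$ have length at most a constant times their diameter [7, 13]; see also [9]. Hence $\mathcal N(r)=O(R/r)$, where $R$ is the initial distance to a solution. Halfspace relaxation destroys self-contractedness, and we ask what is left of this bound. We obtain three results.

First, no such bound holds for the algorithm of [12]. With one scalar equation and a suitable constant stepsize, its iterates can follow any polygon along which the distance to the origin has negative derivative (Theorem 3.2). For $H_1=\mathbb R^3$ and zero inertia, $\mathcal N(r)$ can exceed any prescribed function along a sequence $r\to0$ (Theorem 3.3). In the same space, every constant inertia in $(1/3,1)$ can produce a cycle if the safeguard is dropped (Theorem 3.4).

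Second, a single convex function cannot behave in this way. For every convex function on $\mathbb R^n$, every subgradient sequence $\{z^k\}$ with arbitrary nonnegative stepsizes, and all $k_0<k_1<\cdots$, we prove (Theorem 3.5)

$$\sum_i\|z^{k_{i+1}}-z^{k_i}\|^2\le K_n\Big(\operatorname{diam}^2\{z^k\}+\sum_k\|z^{k+1}-z^k\|^2\Big).\tag{1.3}$$

Third, the two halfspace projections and the gradient step of [12] can be scheduled so that (1.3) applies. On every consistent finite-dimensional SEFP, the modified algorithm converges and satisfies $\mathcal N(r)=O(r^{-2})$. This holds under the safeguard, and also for constant inertia up to a dimension-dependent bound larger than $1/3$ (Theorem 3.7).

The closest earlier results are the length bounds [3, 7, 9, 13], which do not cover subgradient sequences. Such sequences can have infinite length. Their oscillation is studied qualitatively in [4], and their last iterate in fixed dimension in [2], but to our knowledge (1.3) is new. It resembles Lépingle's variation inequality for martingales [11], which however needs an exponent larger than 2. The bound $1/3$ for inertia goes back to Alvarez and Attouch [1]; see [14] for later developments.

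Section 2 contains the definitions and three lemmas. Section 3 states the two algorithms and proves the theorems. Section 4 shows by examples that the exponent 2 cannot be lowered and that the dependence on the dimension cannot be removed.

## 2. Preliminaries

We write $\partial f$ for the subdifferential of a convex function $f$. The metric projection onto a nonempty closed convex set $S$ is nonexpansive and satisfies

$$\langle x-P_Sx,\;P_Sx-z\rangle\ge0,\qquad z\in S.\tag{2.1}$$

**Definition 2.1.** For $1\le p<\infty$, the *$p$-variation* of a finite or infinite sequence $\{z^k\}$ is

$$V_p=\sup_{k_0<\dots<k_m}\Big(\sum_{i=1}^m\|z^{k_i}-z^{k_{i-1}}\|^p\Big)^{1/p}.$$

For $r>0$, $\mathcal N(r)$ is the supremum of those $m$ for which there are indices $k_1<l_1\le k_2<l_2\le\dots\le k_m<l_m$ with $\|z^{l_i}-z^{k_i}\|\ge r$ for all $i$.

The $p$-variation is a seminorm, and $r^p\mathcal N(r)\le V_p^p$. A sequence of finite $p$-variation is Cauchy. Also $V_2\le2(\sum_k\|z^k\|^2)^{1/2}$.

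**Definition 2.2.** A polygon with vertices $b_0,\dots,b_m$ is *inward* if $\langle b_{j-1}-b_j,b_j\rangle>0$ for $1\le j\le m$. Equivalently, the squared norm has negative derivative along each closed edge.

Identify $\mathbb R^2$ with $\mathbb C$. If $b_0\ne0$ and $\operatorname{Re}\zeta<0$, then the polygon

$$b_j=b_0e^{j\zeta/m},\qquad0\le j\le m,\tag{2.2}$$

is inward for large $m$, because then $e^{\operatorname{Re}\zeta/m}<\cos(\operatorname{Im}\zeta/m)$. So an inward polygon can join $b_0$ to any nonzero point of smaller norm. It can also make any number of half-turns while its vertices keep norm at least $\|b_0\|/2$.

**Lemma 2.3** ([7]). *There is a constant $\kappa_n\ge1$ with the following property. If $\zeta_0,\dots,\zeta_L\in\mathbb R^n$ is self-contracted, that is, $\|\zeta_j-\zeta_l\|\le\|\zeta_i-\zeta_l\|$ whenever $i<j<l$, then $\sum_i\|\zeta_{i+1}-\zeta_i\|\le\kappa_n\operatorname{diam}\{\zeta_i\}$.*

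This is the main theorem of [7], which allows discontinuous curves, applied to a step function.

**Lemma 2.4.** *Let $M>8\kappa_n$ be an even integer and $L=M^2/2$. There is $\varepsilon\in(0,1)$ with the following property. If $r>0$ and $\zeta_0,\dots,\zeta_L\in\mathbb R^n$ satisfy $\|\zeta_i-\zeta_0\|\le Mr$ and $\|\zeta_{i+1}-\zeta_i\|\ge r/2$ for all $i$, then*

$$\|\zeta_j-\zeta_l\|\ge\|\zeta_i-\zeta_l\|+32\varepsilon r\quad\text{for some }i<j<l.$$

*Proof.* We may take $r=1$ and $\zeta_0=0$. The admissible tuples form a compact set. None is self-contracted, since $L/2>2M\kappa_n$. Therefore the continuous function $\max_{i<j<l}(\|\zeta_j-\zeta_l\|-\|\zeta_i-\zeta_l\|)$ has a positive minimum on this set. $\square$

The next lemma uses the standard device of a maximum of affine functions with rapidly decreasing weights.

**Lemma 2.5.** *Let $\mathcal K$ be a finite or infinite set of consecutive nonnegative integers. Suppose that the functions $\ell_k(x)=\langle p^k,x-x^{k+1}\rangle$, $k\in\mathcal K$, satisfy*

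$$\ell_k(0)\le0,\qquad\ell_k(x^k)>0,\qquad\ell_k(x^l)\le0\quad(l\in\mathcal K,\ l>k).\tag{2.3}$$

*Then there is a 1-Lipschitz convex function $c$, polyhedral if $\mathcal K$ is finite, such that $c(0)\le0$ and $c$ equals a positive multiple of $\ell_k$ near $x^k$ for every $k\in\mathcal K$.*

*Proof.* Choose $\lambda_k>0$ recursively so that $\lambda_k\|p^k\|\le1$ and $\lambda_k\ell_k(x^i)\le\frac12\lambda_i\ell_i(x^i)$ for all $i<k$ in $\mathcal K$. Put $c=\sup_k\lambda_k\ell_k$. Each term is 1-Lipschitz and nonpositive at $0$, so the same is true of $c$. At $x^k$ the $k$th term is positive, and every other term is at most half of it. By the common Lipschitz bound, the $k$th term remains the largest near $x^k$. $\square$

## 3. Main results

From now on $H_1$ and $H_2$ are finite-dimensional, and $C=\{c\le0\}$, $Q=\{q\le0\}$ for real-valued convex functions $c,q$. The solution set $\Gamma$ of (1.1) is assumed nonempty. For $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(y^k)$ put

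$$C_k=\{x: c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_k=\{y: q(y^k)+\langle\eta^k,y-y^k\rangle\le0\}.$$

**Algorithm 3.1** ([12]).

*Initialization:* Choose $x^0,x^1\in H_1$ and $y^0,y^1\in H_2$.

*Iterative step:* For $k\ge1$, compute

$$\begin{cases}u^k=x^k+\theta_k(x^k-x^{k-1}),\qquad v^k=y^k+\theta_k(y^k-y^{k-1}),\\ x^{k+1}=P_{C_k}(u^k-\gamma_kA^*(Au^k-Bv^k)),\\ y^{k+1}=P_{Q_k}(v^k+\gamma_kB^*(Au^k-Bv^k)).\end{cases}\tag{3.1}$$

The safeguard of [12] is

$$0\le\theta_k\le\theta<1,\qquad\theta_k\max\{\chi_k,\chi_k^2\}\le k^{-2},\tag{3.2}$$

where $\chi_k=\max\{\|x^k-x^{k-1}\|,\|y^k-y^{k-1}\|\}$. The stepsizes lie in a compact subset of $(0,\infty)$ and, for some $\sigma\in(0,1)$, satisfy

$$\gamma_k<\frac{2(1-\sigma)\|Au^k-Bv^k\|^2}{\|A^*(Au^k-Bv^k)\|^2+\|B^*(Au^k-Bv^k)\|^2}\quad\text{whenever }Au^k\ne Bv^k.\tag{3.3}$$

Our negative results use the simplest coupling, a single scalar equation:

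$$H_1=\mathbb R^d\times\mathbb R,\quad H_2=H_3=\mathbb R,\quad A(s,t)=t,\quad B=0,\quad q\equiv-1,\quad c(0)\le0.\tag{3.4}$$

The origin is a solution. We take $y^0=y^1=0$, so that $y^k\equiv0$. We also take $\gamma_k\equiv\gamma\in(0,1)$, which satisfies (3.3) with $\sigma=1/2$. The same runs occur for $B=1$ and $q(y)=|y|$, with $\eta^k=\operatorname{sign}(Au^k)$ and $\sigma<1-\gamma$.

For prescribed points $x^k=(s^k,t^k)$ define $p^k=(g^k,-h_k)$ by

$$\begin{aligned}g^k&=s^k+\theta_k(s^k-s^{k-1})-s^{k+1},\\ h_k&=t^{k+1}-(1-\gamma)\big(t^k+\theta_k(t^k-t^{k-1})\big).\end{aligned}\tag{3.5}$$

Then $u^k-\gamma A^*Au^k=x^{k+1}+p^k$, and the projection of this point onto $\{\ell_k\le0\}$ is $x^{k+1}$. By Lemma 2.5, the points form a run of Algorithm 3.1 for some $c$ as soon as (2.3) holds.

We call $t$ the height. Hundal [10] used a decreasing height to steer exact projections along a curve in infinite dimensions. Below, an increasing height lifts the iterates into all earlier halfspaces, and no further dimensions are needed.

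**Theorem 3.2.** *Let $\theta\in[0,1)$ and $\gamma\in(0,1)$ satisfy $(1-\gamma)(1+\theta)<1$. Let $b_0,\dots,b_m$ be an inward polygon in $\mathbb R^d$. Then there are points $x^k=(s^k,t^k)$, $0\le k\le N+1$, with arbitrarily small heights, such that:*

*(a) $x^0=x^1=(b_0,0)$, and $s^k$ runs along the polygon through all its vertices;*

*(b) for any $\theta_1,\dots,\theta_N\in[0,\theta]$, these points are the first iterates of Algorithm 3.1 on a problem (3.4) with polyhedral $c$.*

*Proof.* Put $R=\|b_0\|$, $e_0=0$, $e_j=b_{j-1}-b_j$, and

$$\rho=1-(1-\gamma)(1+\theta)>0,\qquad\mu=\Big(\frac{1-\theta}4\min_{1\le j\le m}\langle e_j,b_j\rangle\Big)^{1/2}.$$

For a large integer $\Lambda$ and $1\le j\le m+1$, set

$$\nu_j=\Lambda^{2(m+2-j)},\qquad\tau_j=\mu\nu_j^{-1/2}.$$

Thus $\tau_{j+1}=\Lambda\tau_j$ and $\tau_{m+1}=\mu/\Lambda$. Traverse the $j$th edge in $\nu_j$ equal steps, each ending at height $\tau_j$. For later use we allow any starting points $x^0=(b_0,t^0)$, $x^1=(b_0,t^1)$ with

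$$0\le t^1\le\tau_1,\qquad0\le t^1-t^0\le\tau_1.\tag{3.6}$$

Consider a step $k$ on the $j$th edge. Both $t^k$ and $t^k-t^{k-1}$ lie in $[0,\tau_j]$, so

$$\rho\tau_j\le h_k\le\tau_j.$$

The vector $\nu_jg^k$ equals $e_j-\theta_k\Lambda^{-2}e_{j-1}$ at the first step of the edge, and $(1-\theta_k)e_j$ at the others. Moreover $\langle e_j,s\rangle\ge\langle e_j,b_j\rangle$ for $s$ on the edge. For large $\Lambda$ we therefore have, uniformly in $\theta_k$,

$$\nu_j\|g^k\|\le4R,\qquad\langle g^k,e_j\rangle>0,\qquad\nu_j\langle g^k,s^{k+1}\rangle\ge2\mu^2.$$

It follows that

$$\ell_k(0)\le-\frac{2\mu^2}{\nu_j}+\tau_j^2=-\frac{\mu^2}{\nu_j},\qquad\ell_k(x^k)=\frac{\langle g^k,e_j\rangle}{\nu_j}+h_k(t^{k+1}-t^k)>0.$$

Later points on the same edge differ from $x^{k+1}$ by nonnegative multiples of $(-e_j,0)$, so $\ell_k\le0$ there. For large $\Lambda$ we also have

$$\nu_j\ell_k(s,t)\le12R^2-\rho(\Lambda-1)\mu^2\le0\qquad\text{if }\|s\|\le2R,\ t\ge\tau_{j+1}.\tag{3.7}$$

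This covers the points on later edges. So (2.3) holds, and Lemma 2.5 gives $c$.

For the next proof we note one more consequence of the bounds on $\ell_k(0)$ and $g^k$:

$$\ell_k(s,t)\le0\qquad\text{if }\|s\|\le\mu^2/(4R),\ t\ge0.\tag{3.8}$$

$\square$

The points do not depend on the $\theta_k$, so (b) includes the largest parameters allowed by (3.2). By (2.2), a run in $\mathbb R^3$ that starts at distance 1 from a solution can have $\mathcal N(1)$ as large as we please. We now repeat the construction at infinitely many scales within one run.

**Theorem 3.3.** *Let $\gamma\in(0,1)$ and let $\Phi:(0,1]\to\mathbb N$ be arbitrary. There are a problem (3.4) with $d=2$ and Lipschitz $c$, and a run of Algorithm 3.1 with $\theta_k\equiv0$, such that $\mathcal N(r)\ge\Phi(r)$ along a sequence $r\to0$. In particular, for $\Phi(r)=\lceil e^{1/r}\rceil$ the run has $V_p=\infty$ for every $p$.*

*Proof.* We construct the run in stages. A stage starts at a point $(2b,t)$ with $b\ne0$ and $t\ge0$. For the first stage take $\|b\|=1$ and $t=0$.

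By (2.2), choose an inward polygon from $b_0=b$ that makes $\Phi(\|b\|)$ half-turns, each ending at a vertex of norm at least $\|b\|/2$. Fix the constants of the preceding proof for this polygon, with $\theta=0$. The stage has three parts.

1. Move $s$ from $2b$ to $b$ in equal steps, with $t^{k+1}=(1-\gamma)t^k$. Use enough steps that the final height is at most $\tau_1$.
2. Follow the polygon as in the proof of Theorem 3.2.
3. Take one step to $(2b',(1-\gamma)\tau_m)$, where $b'$ is a positive multiple of $b_m$ with $\|2b'\|\le\min\{\|b_m\|/2,\ \mu^2/(4R)\}$. The next stage starts there.

The norm $\|s^k\|$ decreases throughout. In parts 1 and 3 we have $h_k=0$, and $g^k=s^k-s^{k+1}$ is a positive multiple of $s^{k+1}$. Hence (2.3) holds for these steps. For the steps of part 2 it holds by the preceding proof, since (3.8) covers all points after the polygon. Lemma 2.5 gives $c$.

Each half-turn is a move of length at least $\|b\|$. Thus $\mathcal N(\|b\|)\ge\Phi(\|b\|)$ for every stage, and the radii $\|b\|$ tend to zero. $\square$

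**Theorem 3.4.** *Let $\theta\in(1/3,1)$ and $\gamma\in[1/2,1)$. There is a problem (3.4) with $d=2$ and polyhedral $c$ on which (3.1) with $\theta_k\equiv\theta$ has a nonconstant periodic run that never meets $C$.*

*Proof.* We first construct a short planar arc along which inertia increases the norm. Put $\vartheta=\theta/(1-\theta)$ and $\alpha=(2\vartheta-1)/4$. Then $\alpha>0$ because $\theta>1/3$. Fix $T\ge2$ with $\sum_{i=1}^T(\alpha-\vartheta\theta^{i-1})>0$. The terms increase, so the last one is positive. For small $\phi>0$ define

$$\beta_i=i-\vartheta(1-\theta^{i-1})+\alpha,\qquad a_i=\Big(i\phi,\ 1-\phi^2\sum_{l=1}^i\beta_l\Big)\quad(0\le i\le T).$$

Put $a_{-1}=a_0$ and $\bar g_i=a_{i-1}+\theta(a_{i-1}-a_{i-2})-a_i$. We have $\beta_1=1+\alpha$, and $\beta_i-\theta\beta_{i-1}=(1-\theta)(i+\alpha)$ for $i\ge2$. Therefore, for $1\le i,l\le T$,

$$\begin{aligned}\langle\bar g_i,a_i\rangle&\ge(1-\theta)\alpha\phi^2+O(\phi^4),\\ \langle\bar g_i,a_l-a_{l-1}\rangle&\le-(1-\theta)\phi^2+O(\phi^4),\\ \|a_i\|^2-\|a_{i-1}\|^2&=2(\alpha-\vartheta\theta^{i-1})\phi^2+O(\phi^4).\end{aligned}$$

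Fix $\phi$ so small that $\|a_i\|\le2\|a_T\|$ for all $i$ and

$$\langle\bar g_i,a_i\rangle>0,\qquad\langle\bar g_i,a_l-a_{l-1}\rangle<0,\qquad\|a_T\|>\max\{\|a_0\|,\|a_{T-1}\|\}.\tag{3.9}$$

By (2.2), an inward polygon leads from $b_0=a_T$ back to $b_m=a_0$. Since $(1-\gamma)(1+\theta)<1$, we may lift it as in Theorem 3.2. We start from $x^0=(a_T,-\tau_1)$ and $x^1=(a_T,0)$, which satisfy (3.6). Append the points $(a_i,\tau_{m+1})$, $1\le i\le T$, and call the last one $x^N$. Extend the sequence periodically, with $x^{N+1}=x^0$ and $x^{-1}=x^N$.

We verify (2.3) for $\mathcal K=\{0,\dots,N\}$ and large $\Lambda$. All heights and all $h_k$ are $O(1/\Lambda)$.

- For $k=0$ we have $g^0=0$ and $h_0>0$, so $\ell_0(s,t)=-h_0t$. Condition (2.3) holds because only $x^0$ has negative height.
- For the steps along the polygon, (2.3) follows from the proof of Theorem 3.2. The appended points are covered by (3.7).
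- For the step arriving at $(a_i,\tau_{m+1})$ we have $p^k=(\bar g_i,0)+O(1/\Lambda)$. So (2.3) follows from the first two inequalities of (3.9) and from $\ell_k(x^{k+1})=0$.
- For $k=N$ we have $g^N=\theta(a_T-a_{T-1})$ and $h_N<0$. Hence $\ell_N(x^N)=-h_N(\tau_{m+1}+\tau_1)>0$. Also $\ell_N(0)=-\theta\langle a_T-a_{T-1},a_T\rangle+O(1/\Lambda)<0$ by (3.9).

Lemma 2.5 gives a polyhedral $c$, positive at every $x^k$, for which the periodic sequence satisfies (3.1). $\square$

We turn to the positive results. The following theorem is stated in a form that will also accommodate inertia. By *step $k$* we mean the passage from $z^k$ to $z^{k+1}$.

**Theorem 3.5.** *For every $n$ there is a constant $K_n$ with the following property. Let $z^0,\dots,z^N\in\mathbb R^n$ have diameter $D$. Suppose that each step $k<N$ carries a point $a^k\in\mathbb R^n$ and real numbers $f_k,\omega_k$ such that*

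$$\|z^{k+1}-z^k\|^2\le\omega_k,\qquad\|a^k-z^k\|^2\le\omega_k,\tag{3.10}$$

$$\|z^{k+1}-a^i\|^2\le\|z^k-a^i\|^2+\omega_k\qquad\text{whenever }f_i\le f_k.\tag{3.11}$$

*Then $V_2^2\le K_n(D^2+\sum_k\omega_k)$. In particular, (1.3) holds whenever $z^{k+1}\in z^k-\lambda_k\partial f(z^k)$ with $\lambda_k\ge0$ and $f:\mathbb R^n\to\mathbb R$ convex.*

*Proof.* For the last assertion take $a^k=z^k$, $f_k=f(z^k)$ and $\omega_k=\|z^{k+1}-z^k\|^2$. If $f_i\le f_k$, the subgradient inequality gives $\langle z^{k+1}-z^k,z^k-z^i\rangle\le0$, which is (3.11).

The main assertion is proved by counting moves at all scales and selecting principal intervals, two techniques familiar from harmonic analysis. The idea is that too many moves at one scale force the sequence to climb away from some $a^i$, and that only boundedly many independent climbs can occur at the same time.

Assume $D>0$. Write $\Omega=\sum_k\omega_k$, and let $\omega(J)$ be the total weight of the steps in an integer interval $J$. Take $M,L,\varepsilon$ from Lemma 2.4, and put

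$$r_j=2DM^{-j},\qquad\delta_j=\varepsilon r_j,\qquad S=\sum_{j\ge1}r_j^2\mathcal N(r_j).$$

Here $S<\infty$ because $\mathcal N\le N$, and $\mathcal N(r_0)=0$. Every nonzero increment has length in some $[r_j,r_{j-1})$, so

$$V_2^2\le M^2S.\tag{3.12}$$

*Step 1: blocks.* Fix $j\ge1$. Let $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $\|z^k-z^{k_i}\|\ge r_j/2$, as long as one exists. If $k<l$ and $\|z^l-z^k\|\ge r_j$, then $(k,l]$ contains some $k_i$. So at least $\mathcal N(r_j)$ of these times follow $k_0$.

The complete intervals $[k_{iL},k_{(i+1)L}]$ are the *blocks of level $j$*. They have no steps in common, and there are at least $\mathcal N(r_j)/L-1$ of them. We call a block

- *wide* if one of its points is at distance at least $r_{j-1}$ from its first point;
- *heavy* if it has a step with $\omega_k>\delta_j^2$;
- *regular* if it is neither wide nor heavy.

There are at most $\mathcal N(r_{j-1})$ wide blocks. If $U_j$ and $G_j$ are the numbers of heavy and regular blocks, then

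$$\mathcal N(r_j)\le L\big(1+\mathcal N(r_{j-1})+U_j+G_j\big).$$

Multiply by $r_j^2$ and sum over $j$. We have $Lr_j^2=r_{j-1}^2/2$ and $\sum_{j\ge1}r_j^2\le D^2$. Moreover

$$\sum_j\delta_j^2U_j\le\sum_k\ \sum_{j:\ \delta_j^2<\omega_k}\delta_j^2\le2\Omega.$$

Absorbing $S/2$ into the left side gives

$$S\le2L\Big(D^2+2\varepsilon^{-2}\Omega+\varepsilon^{-2}\sum_j\delta_j^2G_j\Big).\tag{3.13}$$

It remains to bound the last sum by a multiple of $\Omega$.

*Step 2: every regular block contains a climb.* Let $I$ be a regular block of level $j$, and write $\delta=\delta_j$. Lemma 2.4 gives times $i_1<i_2<i_3$ in $I$ with

$$\|z^{i_2}-z^{i_3}\|\ge\|z^{i_1}-z^{i_3}\|+32\delta.$$

Let $m=m_I$ minimize $f_k$ over $i_1\le k<i_3$, and put $\varphi(k)=\varphi_I(k)=\|z^k-a^m\|$. Since $I$ is not heavy, (3.10) and (3.11) give $\varphi(m)\le\delta$ and

$$|\varphi(k+1)-\varphi(k)|\le\delta,\qquad\varphi(k+1)^2-\varphi(k)^2\le\omega_k\qquad(i_1\le k<i_3).\tag{3.14}$$

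If $\varphi(i_3)\ge11\delta$, then $\varphi(i_3)-\varphi(m)\ge10\delta$. Otherwise the triangle inequality gives $\varphi(i_2)-\varphi(i_1)\ge32\delta-2\varphi(i_3)\ge10\delta$. In either case $\varphi$ rises by at least $10\delta$ between two times in $[i_1,i_3]$.

Call the later of these times $k^+$. Let $k^-$ be the last time before $k^+$ with $\varphi(k^-)\le\varphi(k^+)-\delta$, and put $J_I=[k^-,k^+]\subset[i_1,i_3]$. We have $\varphi(k^+)\ge10\delta$. By the first inequality of (3.14), and because $I$ is not wide,

$$8\delta_j\le\varphi_I\le3Mr_j\quad\text{on }J_I.\tag{3.15}$$

The net increase of $\varphi^2$ on $J_I$ is at least $\delta^2$, and its positive increments sum to at most $\omega(J_I)$. Hence

$$\delta_j^2\le\omega(J_I),\qquad\sum_{k^-\le k<k^+}\big|\varphi_I(k+1)^2-\varphi_I(k)^2\big|\le2\omega(J_I).\tag{3.16}$$

*Step 3: principal blocks.* We define principal blocks by induction on the level. Let $I$ be regular of level $j$, and let $I'$ be principal of level $j'<j$. We say that $I$ is *attached* to $I'$ if $I$ shares a step with $J_{I'}$ and

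$$I\not\subset J_{I'}\qquad\text{or}\qquad\max_I\varphi_{I'}^2-\min_I\varphi_{I'}^2\ge\delta_j\delta_{j'}.$$

A regular block that is attached to no principal block is *principal*.

Fix a principal block $I'$ of level $j'$. At each level $j>j'$, at most two blocks share a step with $J_{I'}$ without lying in it. By (3.16), at most $2\omega(J_{I'})/(\delta_j\delta_{j'})$ attached blocks lie in it. Thus $I'$ and the blocks attached to it contribute to $\sum_j\delta_j^2G_j$ at most

$$\delta_{j'}^2+\sum_{j>j'}\Big(2\delta_j^2+2\omega(J_{I'})\frac{\delta_j}{\delta_{j'}}\Big)\le3\omega(J_{I'}).$$

Consequently

$$\sum_j\delta_j^2G_j\le3\sum_{I\text{ principal}}\omega(J_I).\tag{3.17}$$

*Step 4: the principal climbs have bounded overlap.* Choose an integer $h\ge1$ with $M^{h-1}\ge1/\varepsilon$. Suppose that step $k$ belongs to both $J_I$ and $J_{I'}$, where $I,I'$ are principal of levels $j\ge j'+h$. Put

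$$v=z^k-a^{m_I},\qquad v'=z^k-a^{m_{I'}},\qquad\tilde v=z^k-z^{m_I}.$$

By (3.15),

$$\|v\|\ge8\delta_j,\qquad\|v'\|\ge8\delta_{j'},\qquad\|v\|\le3\delta_{j'}\le\tfrac12\|v'\|.$$

Also $\|v-\tilde v\|\le\delta_j$, so $\|\tilde v\|\le\frac98\|v\|$. The times $k$ and $m_I$ lie in $I$, and $I$ is not attached to $I'$. Therefore

$$2\langle\tilde v,v'\rangle-\|\tilde v\|^2=\varphi_{I'}(k)^2-\varphi_{I'}(m_I)^2<\delta_j\delta_{j'}.$$

Combining these estimates,

$$\langle v,v'\rangle\le\tfrac12\delta_j\delta_{j'}+\tfrac12\|\tilde v\|^2+\delta_j\|v'\|\le\Big(\frac1{128}+\frac{81}{256}+\frac18\Big)\|v\|\|v'\|<\tfrac12\|v\|\|v'\|.$$

So the unit vectors along $v$ and $v'$ are more than 1 apart. By comparing volumes, $\mathbb R^n$ contains at most $3^n$ unit vectors with this pairwise property. Each level has at most one block containing step $k$. Splitting the levels into residue classes modulo $h$, we see that step $k$ lies in $J_I$ for at most $3^nh$ principal blocks $I$.

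The right side of (3.17) is therefore at most $3^{n+1}h\,\Omega$. Together with (3.12) and (3.13), this proves the theorem. $\square$

To apply Theorem 3.5 to (1.1), we describe the whole problem by one convex function. For $z=(x,y)$ put

$$F(z)=\max\{c(x),\ q(y),\ \|Ax-By\|\}.$$

Then $F\ge0$ and $\Gamma=\{F=0\}$.

**Algorithm 3.6.**

*Initialization:* Choose $z^0=(x^0,y^0)$ and $z^1=(x^1,y^1)$.

*Iterative step:* For $k\ge1$, stop if $F(z^k)=0$. Otherwise compute $u^k,v^k$ as in (3.1), put $w^k=Ax^k-By^k$, and set

$$z^{k+1}=\begin{cases}(P_{C_k}u^k,\ v^k)&\text{if }F(z^k)=c(x^k),\\ (u^k,\ P_{Q_k}v^k)&\text{if }F(z^k)=q(y^k),\\ (u^k-\gamma_kA^*w^k,\ v^k+\gamma_kB^*w^k)&\text{if }F(z^k)=\|w^k\|.\end{cases}$$

Ties are broken arbitrarily, and

$$\gamma_k=\frac{\max\{0,\langle w^k,Au^k-Bv^k\rangle\}}{\|A^*w^k\|^2+\|B^*w^k\|^2}.$$

No operator norm is needed. In all three cases $z^{k+1}$ is the projection of $(u^k,v^k)$ onto

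$$\Gamma_k=\{z:F(z^k)+\langle\zeta^k,z-z^k\rangle\le0\}\supset\Gamma\tag{3.18}$$

for some $\zeta^k\in\partial F(z^k)$, and $\zeta^k\ne0$ because $\Gamma\ne\emptyset$. Thus the update is Polyak's subgradient step [16] for $F$, with momentum in the form studied in [17]. Our contribution is the following estimate.

**Theorem 3.7.** *Let $n=\dim H_1+\dim H_2$. There are $\bar K_n$ and $\eta_n>0$, depending only on $n$, such that the iterates $\{z^k\}_{k\ge1}$ of Algorithm 3.6 satisfy the following for every $z^*\in\Gamma$.*

*(a) If $\theta_k\ge0$ and $E=\sum_k\theta_k\|z^k-z^{k-1}\|<\infty$, as is the case under (3.2), then*
$$V_2\le\bar K_n(\|z^1-z^*\|+E).$$

*(b) If $\theta_k\equiv\theta\in[0,\frac13+\eta_n]$, then*
$$V_2\le\bar K_n\max\{\|z^0-z^*\|,\|z^1-z^*\|\}.$$

*In both cases $\mathcal N(r)\le V_2^2/r^2$, and the algorithm stops at or converges to a solution of (1.1).*

*Proof.* Put $\Delta^k=z^k-z^{k-1}$. By (3.18), the vector $p^k=\theta_k\Delta^k-\Delta^{k+1}$ is a nonnegative multiple of $\zeta^k$. From (2.1) and the subgradient inequality,

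$$\langle p^k,z^{k+1}-z^*\rangle\ge0,\tag{3.19}$$

$$\langle p^k,z^k-z^i\rangle\ge0\qquad\text{if }F(z^i)\le F(z^k).\tag{3.20}$$

(a) Let $R=\|z^1-z^*\|+E$. Projections are nonexpansive, so $\|z^k-z^*\|\le R$ for $k\ge1$. By (3.19),

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\|\Delta^{k+1}\|^2+2R\theta_k\|\Delta^k\|.$$

Hence $\sum_{k\ge1}\|\Delta^{k+1}\|^2\le3R^2$. By (3.20), conditions (3.10) and (3.11) hold with

$$a^k=z^k,\qquad f_k=F(z^k),\qquad\omega_k=\|\Delta^{k+1}\|^2+4R\theta_k\|\Delta^k\|.$$

Theorem 3.5, applied to each finite initial segment, gives $V_2^2\le11K_nR^2$.

(b) Assume $\theta\le2/5$ and fix $N\ge1$. Let $D$ and $V$ be the diameter and the 2-variation of $z^0,\dots,z^N$. Put

$$T=\sum_{k=1}^N\|\Delta^k\|^2,\qquad W=\sum_{k=1}^{N-1}\|\Delta^{k+1}-\Delta^k\|^2,\qquad R_N=\max_{0\le k\le N}\|z^k-z^*\|.$$

First we bound $V$ in terms of $D$ and $T$. As in [8], let $\hat z^k=z^k+\vartheta\Delta^k$, where $\vartheta=\theta/(1-\theta)\le2/3$. Then

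$$\hat z^{k+1}-\hat z^k=(1+\vartheta)\Delta^{k+1}-\vartheta\Delta^k=-(1+\vartheta)p^k.$$

If $F(z^i)\le F(z^k)$, then (3.20) gives

$$\begin{aligned}\|\hat z^{k+1}-z^i\|^2-\|\hat z^k-z^i\|^2&\le2\vartheta\langle\hat z^{k+1}-\hat z^k,\Delta^k\rangle+\|\hat z^{k+1}-\hat z^k\|^2\\&\le(1+\vartheta)^2\|\Delta^{k+1}\|^2.\end{aligned}$$

So Theorem 3.5 applies to $\hat z^1,\dots,\hat z^N$ with $a^k=z^k$, $f_k=F(z^k)$ and $\omega_k=4(\|\Delta^k\|^2+\|\Delta^{k+1}\|^2)$. This sequence has diameter at most $D+2\sqrt T$, and $V$ exceeds its 2-variation by at most $3\sqrt T$. Hence, for some $K'$ depending only on $n$,

$$V^2\le K'(D^2+T).\tag{3.21}$$

Next we bound $T$ in terms of $D$ and $W$. For this purpose extend $z^0,\dots,z^N$ by constants in both directions. The squared second differences of the extension sum to at most $W+2D^2$. For every integer $m\ge1$,

$$m\Delta^k=(z^{k+m-1}-z^{k-1})-\sum_{i=1}^{m-1}(\Delta^{k+i}-\Delta^k).$$

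Take $\ell^2$ norms over $k\in\mathbb Z$. Splitting into residue classes modulo $m$ shows that the first term on the right has norm at most $\sqrt m\,V$. Thus

$$m\sqrt T\le\sqrt m\,V+\frac{m^2}2\sqrt{W+2D^2},\qquad\text{so}\qquad T\le\frac{2V^2}m+\frac{m^2}2(W+2D^2).$$

Fix $m\ge4K'$ and insert (3.21). With $K''=3m^2$ we obtain

$$T\le K''(D^2+W).\tag{3.22}$$

Finally we use the energy of Alvarez and Attouch [1], written as

$$\mathcal E_k=(1-2\theta)\|z^k-z^*\|^2+\theta\|z^k+\Delta^k-z^*\|^2.$$

Expanding the squares gives

$$\mathcal E_{k+1}-\mathcal E_k=(3\theta-1)\|\Delta^{k+1}\|^2-\theta\|\Delta^{k+1}-\Delta^k\|^2-2\langle p^k,z^{k+1}-z^*\rangle.$$

Sum over $1\le k<N$ and use (3.19) to get

$$\tfrac15\|z^N-z^*\|^2+(1-3\theta)T+\theta W\le\mathcal E_1+\|\Delta^1\|^2\le8R_1^2.$$

By (3.22) and $D\le2R_N$,

$$\theta W\ge\frac{\theta W}{16}\ge\frac{\theta T}{16K''}-\frac{R_N^2}{10}.$$

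Put $\eta_n=1/(300K'')$. For $0\le\theta\le1/3+\eta_n$ we have $\theta\le2/5$ and $1-3\theta+\theta/(16K'')\ge1/(100K'')$. Therefore, for every $N\ge1$,

$$\tfrac15\|z^N-z^*\|^2+\frac T{100K''}\le8R_1^2+\tfrac1{10}R_N^2.$$

If $R_N>R_1$, we apply this at an index where $R_N$ is attained. In all cases $R_N^2\le80R_1^2$, and then $T\le1600K''R_1^2$. Now (3.21) bounds $V$ by a constant times $R_1$, uniformly in $N$. This proves the estimate in (b).

In both cases an infinite run has finite 2-variation, so it converges and $\{\zeta^k\}$ is bounded. Since $z^{k+1}\in\Gamma_k$, we have $F(z^k)\le\|\zeta^k\|\|\Delta^{k+1}\|\to0$. Hence the limit lies in $\Gamma$. $\square$

## 4. Examples

The two examples below concern Algorithm 3.6 with $\theta_k\equiv0$. Both are computed exactly.

**Example 4.1** (The exponent 2 is optimal). Consider (3.4) with $d=1$ and $c(s,t)=\psi(s)-t$. Here $\psi(s)=0$ for $s\le0$, $\psi(s)=e^{-1/s}$ for $0<s\le1/2$, and $\psi$ continues along its tangent for $s>1/2$. This function is convex, and $0\le\psi'<1$.

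From a point $(s,0)$ with $0<s\le1/2$, the algorithm moves to $(s',t')$, where

$$t'=\frac{\psi(s)}{1+\psi'(s)^2},\qquad s'=s-\psi'(s)t'\in(0,s).$$

There $c(s',t')<\psi(s)-t'=\psi'(s)^2t'<t'$, so the next iterate is $(s',0)$. Starting at $(1/2,0)$, we obtain abscissas $s_i\downarrow0$ and steps of length at least $\psi(s_i)/2$.

Since $s_i\to0$, the series $\sum_i(1-s_{i+1}/s_i)$ diverges. Its terms are at most $\psi(s_i)^2/s_i^3$, which is $O(\psi(s_i)^p)$ for each $p<2$. Hence $V_p=\infty$ for every $p<2$, whereas $V_2<\infty$ by Theorem 3.7.

**Example 4.2** (The constants grow with the dimension). Let $H_1=\mathbb R^d$ have the orthonormal basis $e_1,\dots,e_d$, and let $H_2=\mathbb R$, $A=B=0$, $q\equiv-1$. Divide each right angle between $e_j$ and $e_{j+1}$ into $\nu$ equal parts. Starting at $e_1$, project successively onto the resulting rays.

A step onto the ray at angle $\phi\in(0,\pi/2]$ from $e_j$ has $p^k=x^k-x^{k+1}$ equal to a positive multiple of $e_j\sin\phi-e_{j+1}\cos\phi$. This vector is orthogonal to $x^{k+1}$ and has nonpositive inner product with all later points. So (2.3) holds, and the points are the first iterates of Algorithm 3.6 for a polyhedral $c$.

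As $\nu\to\infty$, the final norm $\cos^{\nu(d-1)}(\pi/(2\nu))$ tends to 1, so the sum of the squared steps tends to 0. The squared diameter is at most 2, while $V_2^2\ge2(d-1)-o(1)$. Therefore

$$K_d\ge d-1,\qquad\bar K_{d+1}\ge\sqrt{2(d-1)}.$$

Our proofs give no explicit values for $K_n$ and $\eta_n$, because Lemma 2.4 uses compactness. We leave their true order in $n$ open.
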